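# Sharp recovery bounds for compressed labeling

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressed labeling (CL) replaces a vector of $k$ labels, at most $s$ of them active, by the signs of $m$ Gaussian random projections. The recovery theorem of Zhou, Tao and Wu bounds the probability of misjudging a labelset of cardinality $t$ by $\exp(-\Theta(mt/s))$. We determine the optimal exponent. It is of order $m\sqrt{t/s}$, and we give its exact value when some compressed labels are predicted wrongly. We then find the sharp threshold at which a single Gaussian matrix permits the recovery of every label vector. As $s\to\infty$ with $k\ge 2s$, the threshold is $\pi\sqrt{s}\log\binom ks$, and it is smaller by a factor $\sqrt2$ if the cardinality is known. The best earlier bounds differed by a factor of order $\log(k/s)\log^{3/2}s$. We also obtain the sharp threshold for any number of adversarial errors. One polynomial-time algorithm attains these thresholds, leading constants included.

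**Keywords** Multi-label prediction · Label compression · Random projection · 1-bit compressed sensing · Error exponent · Sharp threshold · Second moment method

## 1 Introduction

In multi-label learning each sample carries a label vector $y\in\{0,1\}^k$. Usually $k$ is large and $y$ is sparse, so it is attractive to compress the labels before training (Hsu et al. 2009; Ubaru and Mazumdar 2017). The compressed labeling (CL) method of Zhou et al. (2012) draws a $k\times m$ matrix $A$ with independent standard Gaussian entries. It trains one binary classifier for each entry of the codeword $z(y)=\operatorname{sign}(yA)$, and reconstructs $y$ from the $m$ predictions.

The main guarantee for CL is Theorem 4 of that paper. Let $\operatorname{card}(y)=s$, and let $b$ be a labelset of cardinality $t$ that is either contained in $y$ or disjoint from it. A test based on Kullback–Leibler (KL) divergence decides between the two cases. Its two failure probabilities are bounded there by

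$$\tfrac12\exp\!\big[-2(\tfrac12-\gamma_*)^2m\big]\quad\text{and}\quad\tfrac12\exp\!\big[-2(\gamma_*-\gamma)^2m\big],\tag{1}$$

where $\gamma=\frac1\pi\arccos\sqrt{t/s}$ and $\gamma_*$ is an explicit number between $\gamma$ and $1/2$.

### 1.1 Three problems

*The problem of the failure exponent* The exponents in (1) are $O(mt/s)$. They describe one particular test and do not show how well the best test performs.

*The problem of a shared matrix* The probabilities in (1) refer to one fixed $y$, whereas CL uses the same $A$ for all samples. Two label vectors with the same codeword can never be told apart. One therefore wants to know when recovery is *universal*, that is, valid for all label vectors at once.

*The problem of classifier errors* Bound (1) assumes that all $m$ predictions are correct. The errors of trained classifiers may depend on both $A$ and $y$, so we treat them as adversarial.

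### 1.2 Previous works

The closest results come from 1-bit compressed sensing and fall into four groups.

*Recovery of a fixed vector* A fixed $y$ can be recovered with high probability from $O(s\log k)$ signs (Gupta et al. 2010; Mazumdar and Sangwan 2025). Niles-Weed and Zadik (2021) proved an all-or-nothing transition for approximate recovery of a random sparse vector.

*Upper bounds for universal recovery* It follows from Jacques et al. (2013) that $O(s^{3/2}\log k)$ Gaussian signs suffice, as noted by Acharya et al. (2017). The best recorded bound is $O(s^{3/2}\log(k/s))$; see Chung et al. (2026) for a recent account.

*Lower bounds for universal recovery* Counting gives $m\ge\log_2\binom ks$. The work closest to ours is Bansal et al. (2022). For $s\le k^{2/3-\varepsilon}$, they show that a Gaussian matrix fails to be universal with probability at least $1/3$ when $m<c(s/\log s)^{3/2}$. We borrow their idea of applying a second moment bound to pairs of vectors with a large common part. Collisions of dense binary inputs have also been studied for cryptographic purposes (Benedetti et al. 2025, 2026).

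*Efficient recovery* Binary iterative hard thresholding (BIHT) (Jacques et al. 2013) has the optimal error rate for sparse unit vectors up to logarithmic factors, also under adversarial sign errors (Matsumoto and Mazumdar 2022, 2024). These analyses do not give sharp constants.

### 1.3 The proposed results

We show that one quantity governs all three problems. Let $p$ be the smallest probability with which a single projection separates two label vectors that must be distinguished. Suppose that up to $w\le mp/2$ predictions are wrong, and put

$$L=\log\binom ks,\qquad \Gamma=m\,D_{KL}(2w/m\,\|\,p),$$

where $D_{KL}$ is the KL divergence between Bernoulli distributions.

Theorem 1 shows that the optimal failure probability for a fixed vector is $\exp(-\Gamma+O(pL+\log 2m))$. For the labelset test with $w=0$, this replaces the exponents in (1) by

$$-m\log\Big(1-\tfrac1\pi\arccos(1-t/s)\Big)\ \ge\ \frac m\pi\sqrt{\frac{2t}s}.$$

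Theorem 2, the main result, shows that universal recovery has a sharp threshold at $\Gamma=L$ as $s\to\infty$. It holds for all $k\ge2s$ and all $w$. Below the threshold it also gives the exponential order of the number of label vectors that are lost. A polynomial-time algorithm attains both results for recovery of the whole vector and for labelsets of bounded cardinality.

Section 2 defines the recovery tasks and collects their geometry. Section 3 gives the algorithm and proves the bounds. Section 4 compares them with earlier results, and Section 5 concludes.

## 2 Label codes via random projections

Throughout, $1\le s\le k/2$ and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm and $d$ for the Hamming distance, set $\operatorname{sign}(0)=1$, and identify binary vectors with sets. The columns of $A$ are $\alpha_1,\dots,\alpha_m$, and $U$ denotes a standard Gaussian variable. Note that $L\ge s\log(k/s)\ge s\log2$.

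### 2.1 Recovery tasks and failures

Let $\mathcal Y_s$ be the set of label vectors of cardinality $s$, and let $\mathcal Y_{\le s}=\mathcal Y_1\cup\dots\cup\mathcal Y_s$. We treat three tasks together. Task 1 assumes $s\ge2$. Task 3 is the test behind (1), for a given $b$ with $\operatorname{card}(b)=t$ and $1\le t\le s$.

| Task | Admissible vectors | Required answer | $h$ | $p$ |
|---|---|---|---|---|
| 1 | $\mathcal Y_{\le s}$ | $y$ | $1$ | $\frac1\pi\arcsin(1/\sqrt s)$ |
| 2 | $\mathcal Y_s$ | $y$ | $2$ | $\frac1\pi\arccos(1-1/s)$ |
| 3 | $y\in\mathcal Y_s$ with $b\cap y\in\{b,\emptyset\}$ | whether $b\subseteq y$ | $2t$ | $\frac1\pi\arccos(1-t/s)$ |

In Tasks 2 and 3 we have $p=\frac2\pi\arcsin(\frac12\sqrt{h/s})$. Hence in every task

$$\tfrac1\pi\sqrt{h/s}\le p\le\min\{\tfrac12,\tfrac12\sqrt{h/s}\},\qquad p\sim\tfrac1\pi\sqrt{h/s}\ \text{ if }h=o(s).\tag{2}$$

An algorithm maps $A$ and a predicted word $\tilde z\in\{-1,1\}^m$ to an answer. Fix an integer $w\ge0$. The algorithm *fails on* $y$ if it answers wrongly for some $\tilde z$ with $d(\tilde z,z(y))\le w$. In Task 3 this covers both types of failure in (1).

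Two admissible vectors with different answers are *rivals*. Rivals $y,y'$ are *confusable* if $d(z(y),z(y'))\le2w$. Some word is then within distance $w$ of both codewords, so every algorithm fails on $y$ or on $y'$.

We will use a particular family of rivals. In Tasks 1 and 2, let $b$ be any single label and put $t=1$. In all tasks, fix a set $b'$ of $h-t$ labels disjoint from $b$. A *core* is a set $S$ of $s-t$ labels outside $b\cup b'$. Each core gives a pair of rivals

$$(S\cup b,\ S\cup b'),\tag{3}$$

and different cores give disjoint pairs.

### 2.2 Distances between label vectors

Let $p(y,y')$ be the angle between $y$ and $y'$ divided by $\pi$. This is the probability that one Gaussian projection gives them different signs (Goemans and Williamson 1995, Lemma 3.2). So $d(z(y),z(y'))$ is binomial with parameters $m$ and $p(y,y')$.

**Lemma 1** (Separation and local counting) *Rivals satisfy $p(y,y')\ge p$, with equality for the pairs (3). All $y,y'\in\mathcal Y_{\le s}$ satisfy $p(y,y')\ge\|y-y'\|/(\pi\sqrt s)$. For every $y\in\mathcal Y_{\le s}$,*

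$$\sum_{y'\in\mathcal Y_{\le s}\setminus\{y\}}\exp\big(-6L\|y'-y\|/\sqrt s\big)\le1.\tag{4}$$

*In particular, at most $2e^{6LR/\sqrt s}$ vectors of $\mathcal Y_{\le s}$ lie within Euclidean distance $R$ of $y$.*

*Proof* Put $i=\operatorname{card}(y\setminus y')$, $i'=\operatorname{card}(y'\setminus y)$ and $j=i+i'=\|y-y'\|^2$. The angle $\omega$ between the vectors satisfies

$$\cos^2\omega=\Big(1-\frac i{\operatorname{card}(y)}\Big)\Big(1-\frac{i'}{\operatorname{card}(y')}\Big)\le\Big(1-\frac is\Big)\Big(1-\frac{i'}s\Big)\le\Big(1-\frac j{2s}\Big)^2 .$$

Rivals have $\max\{i,i'\}\ge1$ in Task 1 and $i=i'\ge t$ in the other tasks. This gives $p(y,y')\ge p$, and direct substitution gives equality for (3). The second claim follows from $\omega^2/2\ge1-\cos\omega\ge j/(2s)$.

For $1\le j\le2s$, at most $(ek/j)^j$ vectors are at Hamming distance $j$ from $y$. With $v=j/s\le2$ we have $\sqrt v\log(1/v)\le2/e$. Using $s\log(k/s)\le L$ and $s\le L/\log 2$, we get

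$$j\log\frac{2ek}j\le\sqrt v\Big(\sqrt2\,s\log\frac{2ek}s+\frac{2s}e\Big)\le6L\sqrt v .$$

These vectors therefore contribute at most $2^{-j}$ to (4). The count in a ball follows from (4) after adding the center. □

### 2.3 The recovery exponent

For arbitrary $w\ge0$ define

$$\lambda=mp,\qquad\theta_0=\min\{1,2w/\lambda\},\qquad\Gamma=m\,D_{KL}(\theta_0p\,\|\,p).$$

Let $\phi(v)=v\log v-v+1$, with $\phi(0)=1$. Then $0\le\phi(v)\le(v-1)^2$ for $v\ge0$, and $\phi(v)\ge(1-v)^2/2$ on $[0,1]$. The identity

$$D_{KL}(\theta p\,\|\,p)=p\,\phi(\theta)+(1-p)\,\phi\Big(1+\frac{(1-\theta)p}{1-p}\Big)$$

and $p\le1/2$ give

$$\lambda\phi(\theta_0)\le\Gamma\le(1+4p)\lambda\phi(\theta_0),\qquad\Gamma\le2pm(1-\theta_0).\tag{5}$$

## 3 Recovery algorithm and its optimality

The algorithm first moves to within a bounded distance of $y$ and then searches that neighborhood. Proposition 1 analyzes the first stage. Lemmas 2 and 3 prepare for Proposition 2, which produces many confusable pairs when $\Gamma<L$. The recovery bounds follow in Theorems 1 and 2.

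### 3.1 Banded thresholding

The first stage is a BIHT iteration restricted to binary vectors. It uses only the projections on which the current estimate has a small margin, which limits the influence of wrong signs. This localization is taken from halfspace learning (Awasthi et al. 2017). The proof follows the contraction scheme of Matsumoto and Mazumdar (2022).

**Algorithm 1: Banded thresholding**

Input: $A$, $\tilde z$, cardinality $s$, target radius $R_*\ge1$.

1. Choose any $\hat y\in\mathcal Y_s$. Set $R=\sqrt{2s}$ and $\eta=\sqrt{\pi s/2}$.
2. While $R>R_*$:
   - compute $g=\frac\eta m\sum_{r:\,|\langle\alpha_r,\hat y\rangle|\le6R}\big(\tilde z_r-\operatorname{sign}\langle\alpha_r,\hat y\rangle\big)\alpha_r$;
   - replace $\hat y$ by the indicator of the $s$ largest entries of $\hat y+g$;
   - replace $R$ by $R/2$.
3. Return $\hat y$.

This takes $O(mk\log2s)$ arithmetic operations.

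**Proposition 1** *There is an absolute constant $C_0\ge200$ with the following property. Let $y\in\mathcal Y_s$, $m\ge C_0L$ and $w\le mR_*/(C_0\sqrt s)$. With probability at least $1-\exp(-mR_*/(C_0\sqrt s))$, the output of Algorithm 1 satisfies $\|\hat y-y\|\le R_*$ for every $\tilde z$ with $d(\tilde z,z(y))\le w$.*

*Proof* Initially $\|\hat y-y\|\le R$. We show that each round preserves this inequality.

Fix a round with radius $R$. Fix $\hat y,\hat y'\in\mathcal Y_s$ with $\|\hat y-y\|\le R$ and $R'=\|\hat y'-y\|>R/2$. Put

$$v=y-\hat y,\qquad u=(\hat y'-y)/R',\qquad a=R/\sqrt s,\qquad a'=R'/\sqrt s>a/2 .$$

If the round sends $\hat y$ to $\hat y'$, then $\langle\hat y+g,\hat y'-y\rangle\ge0$. Since $\langle y,\hat y'-y\rangle=-R'^2/2$, this means

$$\langle g-v,u\rangle\ge R'/2.\tag{6}$$

For a column $\alpha$, write $\mu=\langle\alpha,\hat y\rangle$, $\nu=\langle\alpha,v\rangle$, $\xi=\langle\alpha,u\rangle$ and $\chi=\operatorname{sign}(\mu+\nu)-\operatorname{sign}\mu$. Define

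$$X=\mathbf 1\{|\mu|\le6R\}\,\big(\chi\xi+2(|\xi|-4)_+\big),$$

and let $X_r$ be its value at $\alpha_r$. A wrong sign changes one summand of $(m/\eta)\langle g,u\rangle$ by at most $2|\xi|\le8+2(|\xi|-4)_+$. So for every allowed $\tilde z$,

$$\langle g,u\rangle\le\frac\eta m\Big(\sum_rX_r+8w\Big).\tag{7}$$

Šidák's (1967) inequality states that centered jointly Gaussian variables satisfy $\Pr(|\mu|\le c_1,|\xi'|\le c_2)\ge\Pr(|\mu|\le c_1)\Pr(|\xi'|\le c_2)$. Also $\Pr(|\mu|\le nR)\le na$. Taking complements in the second event and integrating over level sets gives

$$\mathbb E\big[f(|\xi'|)\mathbf 1\{|\mu|\le nR\}\big]\le na\,\mathbb Ef(|U|)\tag{8}$$

for nondecreasing $f\ge0$ and $\xi'\in\{\xi,\nu/R\}$.

We next bound $\mathbb EX$. We have $\mathbb E[\chi\xi]=\langle v,u\rangle/\eta$, and $\chi\ne0$ forces $|\nu|\ge|\mu|$. Split the event $|\mu|>6R$ into the ranges $nR<|\mu|\le(n+1)R$. Cauchy–Schwarz, (8) and $\Pr(|U|>n)\le e^{-n^2/2}$ give

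$$\mathbb E\big[|\chi\xi|\mathbf 1\{|\mu|>6R\}\big]\le2a\sum_{n\ge6}(n+1)e^{-n^2/4}\le a/50 .$$

By (8), the second term of $X$ has mean at most $12a\,\mathbb E(|U|-4)_+\le a/50$. Hence $\mathbb EX\le\langle v,u\rangle/\eta+a/25$. Since $C_0\ge200$, we also have $8w\le ma/25$. Thus (6) and (7) imply

$$\sum_r(X_r-\mathbb EX_r)\ge\frac{ma'}{\sqrt{2\pi}}-\frac{2ma}{25}\ge\frac{ma'}5 .\tag{9}$$

This event does not involve $\tilde z$.

As $|X|\le4|\xi|\mathbf 1\{|\mu|\le6R\}$, inequality (8) gives $\mathbb E[X^2e^{|X|}]\le C_1a$ with $C_1=96\,\mathbb E[U^2e^{4|U|}]$. For $0<\tau\le1$ we have $e^{\tau X}\le1+\tau X+\tau^2X^2e^{|X|}$, and so

$$\mathbb Ee^{\tau(X-\mathbb EX)}\le\exp(2C_1\tau^2a').$$

Taking $\tau=1/(20C_1)$ shows that (9) has probability at most $e^{-cma'}$, where $c=1/(200C_1)$.

Set $C_0=36/c$. By Lemma 1 there are at most $2e^{6La}\le2e^{12La'}$ choices of $\hat y$. Summing over $\hat y'$ with (4), the round goes wrong with probability at most

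$$2\sup_{a'>a/2}e^{(18L-cm)a'}\le2e^{-cma/4}.$$

Finally, put $Q=cmR_*/(4\sqrt s)\ge9L/\sqrt s>6$. Counted from the last round, the radii exceed $R_*,2R_*,4R_*,\dots$. The total probability is at most $2\sum_{j\ge0}e^{-2^jQ}\le e^{-Q/2}$, which suffices because $c/8\ge1/C_0$. □

### 3.2 Local search for recovery

**Algorithm 2: Recovery**

Input: $A$, $\tilde z$ and the task.

1. For each admissible cardinality, run Algorithm 1 with $R_*=C_0\sqrt h$.
2. List all admissible vectors within Hamming distance $C_0^2h$ of one of the outputs.
3. Choose a listed $y'$ that minimizes $d(z(y'),\tilde z)$, and return its answer. If the list is empty, answer arbitrarily.

Algorithm 2 does not need to know $w$. It uses $mk^{O(h)}$ operations. This is polynomial in Tasks 1 and 2, with a degree independent of $s$, and in Task 3 for bounded $t$.

### 3.3 Confusable label vectors

For a pair (3), a projection gives different signs exactly when the contribution of the core falls into a certain interval. We look for cores that avoid almost all of these intervals.

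Overlapping cores are correlated, so we count them with weights that cancel the term linear in the correlation. Balancing a second moment in this way is an idea of Achlioptas and Peres (2004). The following lemma supplies the weights.

**Lemma 2** (Balanced weights) *Let $I$ be an interval of length $\ell<\infty$, and put $\kappa=440\,\ell e^{\ell^2}$. There is a function $H\ge-1$ such that*

$$H=-1\text{ on }I,\qquad|H|\le\kappa\text{ outside }I,\qquad\mathbb EH(U)=\mathbb E[UH(U)]=0.$$

*If $U,U'$ are jointly Gaussian and standard, with correlation $|\rho|\le\rho_0$ for some $\rho_0\in(0,1)$, then*

$$\mathbb E[H(U)H(U')]\le C(\rho_0)\,\kappa^2\rho^2,\tag{10}$$

*where $C(\rho_0)$ depends only on $\rho_0$.*

*Proof* Suppose first that $\ell\le1/4$. Outside $I$, set $H(u)=c_1+c_2\operatorname{sign}u$. With all functions evaluated at $U$, the two moment conditions read

$$\begin{pmatrix}\mathbb E\mathbf 1_{I^c}&\mathbb E[\operatorname{sign}(U)\mathbf 1_{I^c}]\\ \mathbb E[U\mathbf 1_{I^c}]&\mathbb E[|U|\mathbf 1_{I^c}]\end{pmatrix}\begin{pmatrix}c_1\\c_2\end{pmatrix}=\begin{pmatrix}\mathbb E\mathbf 1_I\\ \mathbb E[U\mathbf 1_I]\end{pmatrix}.$$

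The matrix differs entrywise from $\operatorname{diag}(1,\sqrt{2/\pi})$ by at most $\ell/2$. The entries on the right are at most $\ell/2$ in absolute value. Since $\sqrt{2/\pi}-\ell\ge1/2$, there is a unique solution, and $|c_1|,|c_2|\le\ell$. So $|H|\le2\ell\le1/2$ outside $I$.

Now let $\ell>1/4$. Take $J=[-1,1]$ if this set misses $I$, and $J=\{u:|u|>\ell+1\}$ otherwise. Then $J$ is symmetric, it misses $I$, and $\Pr(U\in J)\ge\frac12e^{-(\ell+2)^2/2}\ge\frac12e^{-\ell^2-4}$. The function $H=\mathbf 1_J/\Pr(U\in J)-1$ has the required properties.

For (10), let $\hat f_j$ denote the coefficients of $f$ in the orthonormal Hermite basis. Mehler's formula is $\mathbb E[f(U)f(U')]=\sum_j\hat f_j^2\rho^j$. Let $B(f)$ be this quadratic form at $\rho=\rho_0$; it is positive semidefinite. As $\hat H_0=\hat H_1=0$, the left side of (10) is at most $(\rho/\rho_0)^2B(H)$. Bounding the bivariate Gaussian density by its maximum, we obtain

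$$B(H)\le2B(\mathbf 1_I)+2B(H\mathbf 1_{I^c})\le\frac{\ell^2}{\pi\sqrt{1-\rho_0^2}}+2\kappa^2 .$$

Since $\ell\le\kappa$, (10) follows. □

We next describe the overlaps of cores. Assume $t\le s/2$, and put

$$s'=s-t,\quad k'=k-h,\quad N=\binom{k'}{s'},\quad\beta=\frac{s'}{k'}\le\frac12,\quad\sigma^2=s'(1-\beta)\in[s/4,s].$$

There are $N$ cores. The ratio $N/\binom ks$ is the probability that a uniform $s$-set contains $b$ and misses $b'$. Exposing these $h$ labels one at a time bounds it below by $(s/2k)^h$. Consequently

$$\log N\ge(1-2h/s)L.\tag{11}$$

Let $T$ be the indicator of the labels outside $b\cup b'$. For a core $S$, put $e_S=(S-\beta T)/\sigma$. This is a unit vector orthogonal to $b$, $b'$ and $T$.

**Lemma 3** (Overlap of two cores) *Let $S,S'$ be independent uniform cores and $\rho=\langle e_S,e_{S'}\rangle$. For $0<v\le1$,*

$$\Pr(|\rho|\ge v)\le2N^{-v^2/8},\qquad\Pr(|\rho|>1-v)\le4e^{17L\sqrt v}/N.\tag{12}$$

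*Proof* We use Hoeffding (1963, Theorems 1 and 4). If $\bar X$ is the mean of $n$ draws without replacement from a $\{0,1\}$ population with mean $\mu$, then $\Pr(\bar X-\mu\ge a)\le e^{-na^2G(\mu)}$ for $a>0$. Here

$$G(\mu)=\frac1{1-2\mu}\log\frac{1-\mu}\mu\ \ (\mu<\tfrac12),\qquad G(\mu)=\frac1{2\mu(1-\mu)}\ \ (\mu\ge\tfrac12).$$

We have $G(\beta)\ge\max\{2,\log\frac1{2\beta}\}$ and $G(1-\beta)\ge\frac1{2\beta}$. Both are therefore at least $\frac12\log(e/\beta)$.

Apply the inequality to both tails of $\operatorname{card}(S\cap S')/s'-\beta=(1-\beta)\rho$. Since $1-\beta\ge1/2$ and $s'\log(e/\beta)\ge\log N$, the first bound follows.

For the second bound, fix $S$. If $\rho>1-v$, then $e_{S'}$ is within $\sqrt{2v}$ of $e_S$. Any two such cores are thus at distance at most $\sqrt{8vs}$. By Lemma 1 there are at most $2e^{17L\sqrt v}$ of them. The same argument with $-e_S$ covers $\rho<-(1-v)$. □

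In asymptotic statements, $s\to\infty$ and $h=o(s)$. Otherwise $k\ge2s$, $m\ge1$, $w\ge0$ and $t$ may depend arbitrarily on $s$. In particular $L\to\infty$ and $p\to0$. "With high probability" means with probability tending to 1.

**Proposition 2** *Fix $\varepsilon\in(0,1)$ and $\zeta\in(0,\varepsilon/4)$. If $\Gamma\le(1-\varepsilon)L$, then with high probability at least $\exp(L-\Gamma-2\zeta L)$ of the pairs (3) are confusable.*

*Proof*

*Step 1: the tilt.* Put $\theta=(\theta_0-L^{1/4}\lambda^{-1/2})_+$. We claim that

$$\lambda\phi(\theta)\le\Gamma+o(L).\tag{13}$$

By (5), $\lambda\phi(\theta_0)\le\Gamma\le L$. If $\lambda\le L^{3/4}$, the claim holds because $\phi\le1$ on $[0,1]$. Otherwise $\theta_0-\theta\le L^{-1/8}$, and there are two cases.

- If $\theta_0\le1/2$, then $\lambda\le L/\phi(1/2)$. Uniform continuity of $\phi$ on $[0,1]$ gives (13).
- If $\theta_0>1/2$, then eventually $\theta\ge1/3$. On $[1/3,1]$ we have $|\phi'(v)|\le3(1-v)$, and also $\lambda(1-\theta_0)^2\le2L$. Hence
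$$\lambda\big(\phi(\theta)-\phi(\theta_0)\big)\le3\lambda(\theta_0-\theta)(1-\theta)\le3L^{1/4}\big(\sqrt{2L}+L^{1/4}\big)=o(L).$$

*Step 2: conditioning.* Let $\mathcal F$ be the $\sigma$-field generated by $\langle\alpha_r,b\rangle$, $\langle\alpha_r,b'\rangle$ and $\langle\alpha_r,T\rangle$ for all $r$. By orthogonality, the Gaussian family $U_r(S)=\langle\alpha_r,e_S\rangle$ is independent of $\mathcal F$.

We have $\langle\alpha_r,S\rangle=\sigma U_r(S)+\beta\langle\alpha_r,T\rangle$. So the $r$th signs of the pair (3) differ exactly when $U_r(S)\in I_r$. Here $I_r$ is an $\mathcal F$-measurable interval that does not depend on $S$, and its length is

$$\ell_r=|\langle\alpha_r,b-b'\rangle|/\sigma .$$

Let $q_r$ be the standard Gaussian measure of $I_r$. Let $H_r$ and $\kappa_r$ be given by Lemma 2, and put $V=(1-\theta)^2\sum_r\kappa_r^2$.

The $q_r$ are independent, lie in $[0,1]$ and have mean $p$ by Lemma 1. Their sum thus has variance at most $\lambda$.

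Each $\ell_r$ has the law of $\sqrt h\,|U|/\sigma$, and $h/\sigma^2\to0$. Hence $\mathbb E\kappa_r^2=O(h/s)=O(p^2)$. With $(1-\theta)^2\le2\phi(\theta)$ and (13), this gives $\mathbb EV=O(pL)$. By the inequalities of Chebyshev and Markov, with high probability

$$\sum_rq_r\le\lambda+L^{1/8}\sqrt\lambda,\qquad V\le\sqrt p\,L=o(L).\tag{14}$$

From now on we condition on $\mathcal F$ and assume (14). All estimates are uniform over such outcomes.

*Step 3: the first moment.* Define

$$F_r=1+(1-\theta)H_r\ge0,\qquad W(S)=\prod_rF_r(U_r(S)).$$

Then $\mathbb EW(S)=1$. Call $S$ *good* if its pair is confusable and $W(S)\le e^{\Gamma+\zeta L}$. Put

$$Z=\frac1N\sum_SW(S)\,\mathbf 1\{S\text{ is good}\}.$$

The mean $\mathbb EZ$ is the probability that a fixed $S$ is good under the measure with density $W(S)$. Under this tilted measure the $U_r(S)$ remain independent. Since $F_r=\theta$ on $I_r$, the event $U_r(S)\in I_r$ has probability $\theta q_r$.

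If $\theta=0$, none of these events occurs, and the pair is confusable. If $\theta>0$, then $\sqrt\lambda>L^{1/4}$. By (14), the number of events that occur has variance at most $2\lambda$ and mean at most

$$2w-(L^{1/4}-L^{1/8})\sqrt\lambda .$$

So the pair is confusable with tilted probability $1-o(1)$.

The tilted mean of $\log W(S)$ is

$$\sum_r\mathbb E\,\phi(F_r(U))\le\phi(\theta)\sum_rq_r+V\le\lambda\phi(\theta)+L^{1/8}\sqrt{\lambda\phi(\theta)}+V\le\Gamma+o(L).$$

Because $v\log^2v\le(v-1)^2$ for $v\ge0$, its tilted variance is at most

$$\sum_r\mathbb E(F_r(U)-1)^2\le2\phi(\theta)\sum_rq_r+V=O(L).$$

Chebyshev's inequality now gives $\mathbb EZ=1-o(1)$.

*Step 4: the second moment.* Take $\rho_0=1-(\varepsilon/34)^2$, and consider two cores with correlation $\rho$.

If $|\rho|\le\rho_0$, independence across $r$ and (10) give

$$\mathbb E[W(S)W(S')]=\prod_r\Big(1+(1-\theta)^2\,\mathbb E[H_r(U)H_r(U')]\Big)\le e^{M\rho^2},$$

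where $M=C(\rho_0)V=o(L)$.

If $|\rho|>\rho_0$, we use $\mathbb E[W(S)W(S')\mathbf 1\{S'\text{ is good}\}]\le e^{\Gamma+\zeta L}$.

Average over the two cores and apply Lemma 3 and (11). Since $\Gamma\le(1-\varepsilon)L$ and $\zeta<\varepsilon/4$, we get

$$\mathbb EZ^2\le1+\int_0^\infty2Me^{Mv}N^{-v/8}\,dv+\frac4Ne^{\varepsilon L/2+\Gamma+\zeta L}=1+o(1).$$

Hence $Z\ge1/2$ with high probability. Each good core has weight at most $e^{\Gamma+\zeta L}$, so there are at least $\frac12Ne^{-\Gamma-\zeta L}$ good cores. By (11), this eventually exceeds $\exp(L-\Gamma-2\zeta L)$. □

### 3.4 Recovery bound

The first theorem is nonasymptotic and is the direct counterpart of (1).

**Theorem 1** (Optimal exponent of recovery failures) *The following hold in each task, for all $m\ge1$ and $w\ge0$.*

1. *The rule that picks the admissible vector with the nearest codeword fails on any given admissible $y$ with probability at most $\exp(-\Gamma+38pL)$.*
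2. *Algorithm 2 fails on any given admissible $y$ with probability at most $2\exp(-\Gamma+2C_0pL)$.*
3. *Every algorithm fails on some fixed admissible $y$ with probability at least $e^{-\Gamma}/(2m+2)$.*

*Proof* We first show that

$$\Pr(y\text{ has a confusable rival})\le\exp(-\Gamma+38pL).\tag{15}$$

If $m(1-\theta_0)<19L$, then $\Gamma\le38pL$ by (5), and there is nothing to prove. Otherwise $\theta_0<1$, so $\theta_0p=2w/m$. Define

$$\psi(q)=19Lq-mD_{KL}(\theta_0p\,\|\,q).$$

For $p\le q<1$,

$$\psi'(q)=19L-m\frac{q-\theta_0p}{q(1-q)}\le19L-m(1-\theta_0)\le0.$$

Now use Chernoff's binomial bound, Lemma 1 and $6\pi<19$. The probability in (15) is at most

$$\sum_{y'\text{ rival of }y}e^{-19Lp(y,y')}e^{\psi(p(y,y'))}\le e^{\psi(p)}=e^{-\Gamma+19pL}.$$

This proves (15). A vector whose codeword is at least as close to $\tilde z$ as $z(y)$ has its codeword within $2w$ of $z(y)$. So (15) gives part 1.

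For part 2, the bound is trivial by (5) if $m<C_0L$ or $2w>mp$. Otherwise apply Proposition 1 at the true cardinality of $y$. This is at most $s$, which only relaxes the hypotheses and strengthens the conclusion. By (2) and (5), $y$ is listed for every allowed $\tilde z$, except with probability at most

$$e^{-m\sqrt{h/s}}\le e^{-2mp}\le e^{-\Gamma}.$$

When $y$ is listed, a failure requires a confusable rival. Adding (15) proves part 2.

For part 3, take one pair (3). It suffices to show that it is confusable with probability at least $e^{-\Gamma}/(m+1)$.

Suppose $2w\le mp$. The probability that the codewords differ in exactly $2w$ places is $e^{-\Gamma}$ times the mass of $\operatorname{Bin}(m,2w/m)$ at its mode $2w$. That mass is at least $1/(m+1)$.

If $mp<2w<m$, Markov's inequality gives the lower bound $1/(2w+1)\ge1/(m+1)$. If $2w\ge m$, the pair is always confusable. □

The three bounds all equal $\exp(-(1+o(1))\Gamma)$ when $m/L\to\infty$ and $\theta_0$ stays bounded away from 1. This includes the case of fixed $s$. We now turn to a single matrix shared by all label vectors.

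**Theorem 2** (Sharp threshold for universal recovery) *Let $s\to\infty$, $k\ge2s$ and $h=o(s)$, and fix $\varepsilon\in(0,1)$. The following hold in each task.*

1. *If $\Gamma\ge(1+\varepsilon)L$, then with high probability Algorithm 2 answers correctly for every admissible vector and every pattern of at most $w$ wrong signs.*
2. *If $\Gamma\le(1-\varepsilon)L$, then with high probability every algorithm fails on at least $\exp(L-\Gamma-o(L))$ admissible vectors, and Algorithm 2 fails on at most $\exp(L-\Gamma+o(L))$.*

*Proof* There are at most $se^L$ admissible vectors. By Theorem 1, the expected number on which Algorithm 2 fails is at most

$$2s\exp(L-\Gamma+2C_0pL)=\exp(L-\Gamma+o(L)).$$

Markov's inequality gives part 1 and the upper bound in part 2.

The pairs (3) are disjoint, and every algorithm fails on a member of each confusable pair. The lower bound follows from Proposition 2 by letting $\zeta\to0$ sufficiently slowly. □

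**Corollary 1** (Number of compressed labels and of correctable errors) *In the setting of Theorem 2, let*

$$m^*=\pi\sqrt{s/h}\,\log\binom ks .$$

1. *For $w=0$, with high probability universal recovery is impossible if $m\le(1-\varepsilon)m^*$, and Algorithm 2 achieves it if $m\ge(1+\varepsilon)m^*$.*
2. *Let $m/m^*\to c\in(1,\infty)$, and let $\theta_c\in(0,1)$ solve $\theta_c\log\theta_c-\theta_c+1=1/c$. With high probability, the largest number of errors that any algorithm corrects universally is $(c\theta_c/2+o(1))L$. The same formula holds for Algorithm 2.*

*Proof* By (2) and (5), $\Gamma/L=(1+o(1))(m/m^*)\phi(\theta_0)$. Part 1 is the case $\theta_0=0$ of Theorem 2.

In part 2, $\lambda=(c+o(1))L$. For fixed $\theta\in(0,1)$ and $w=\lfloor\theta\lambda/2\rfloor$ we get $\Gamma/L\to c\phi(\theta)$. This limit exceeds 1 for $\theta<\theta_c$ and is below 1 for $\theta>\theta_c$. Apply Theorem 2 on both sides of $\theta_c$. □

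## 4 Discussion

### 4.1 Consequences for multi-label learning

In Task 3 we have $\frac12-\gamma=\frac1\pi\arccos\sqrt{1-t/s}\le p$. Each exponent in (1) is therefore at most $2p^2$ per compressed label. The optimal exponent is $-\log(1-p)>p\ge2p^2$, so the improvement is strict for all $1\le t\le s$.

For example, take $s=4$ and $t=1$. The smaller exponent in (1) is then at most $1/72$ per compressed label, while the optimal one exceeds $0.26$. Theorem 1 has an additional term of order $pL$, however, so (1) can remain the better bound when $m=O(L)$.

Theorem 5 of Zhou et al. (2012) says that larger labelsets are easier to detect. Corollary 1 quantifies this. For $t=o(s)$, the number of compressed labels needed to decide a labelset for all admissible vectors is $(1+o(1))\pi\sqrt{s/(2t)}\,L$.

### 4.2 Relationship with 1-bit compressed sensing

For Gaussian matrices and $w=0$, the comparison for Task 2 is as follows.

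| | Earlier work | Corollary 1 |
|---|---|---|
| Sufficient $m$ | $O(s^{3/2}\log(k/s))$ | $(1+\varepsilon)\pi\sqrt{s/2}\,\log\binom ks$ |
| Necessary $m$, beyond counting | $\Omega((s/\log s)^{3/2})$ | $(1-\varepsilon)\pi\sqrt{s/2}\,\log\binom ks$ |
| Range of the lower bound | $s\le k^{2/3-\varepsilon}$ | $s\le k/2$ |
| Failure probability below it | a constant | $1-o(1)$ |

Two features of Proposition 2 make the lower bound sharp. It keeps the actual interval $I_r$ of each projection, where Bansal et al. (2022) use one interval wide enough for all projections. It also weights the cores, which keeps the second moment at $1+o(1)$ up to the threshold.

The lower bound concerns the Gaussian ensemble used by CL. We make no claim about specially designed matrices.

### 4.3 Relationship with error-correcting output codes

An output code (Dietterich and Bakiri 1995) corrects any number of errors below half its minimum distance. Corollary 1 determines this distance for the CL code. At $m\sim cm^*$ it is $(\theta_c+o(1))mp$. It is thus a definite fraction of the mean distance $mp$ between the codewords of neighboring label vectors, and the fraction rises from 0 to 1 as $c$ increases from 1 to $\infty$.

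## 5 Conclusion

We have replaced the recovery bound of CL by one with the optimal exponent, allowing adversarial classifier errors. Universal recovery becomes possible when this exponent reaches $\log\binom ks$. Banded thresholding followed by a local search attains the threshold in polynomial time for recovery of the whole label vector.

Two questions remain open. The degree of the polynomial in Algorithm 2 is a large absolute constant. Algorithm 1 alone, with $R_*=1$, solves Task 2 universally in time $O(mk\log 2s)$ once $m\ge C_0\sqrt s\,(2L+w)$, by Proposition 1 and a union bound. We do not know whether the sharp constant can be reached at this speed. Also, Theorem 2 assumes $s\to\infty$, and it does not give the exact universal threshold for fixed $s$.

## References

Acharya, J., Bhattacharyya, A., & Kamath, P. (2017). Improved bounds for universal one-bit compressive sensing. arXiv:1705.00763.

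Achlioptas, D., & Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *Journal of the American Mathematical Society*, 17(4), 947–973.

Awasthi, P., Balcan, M.-F., & Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6).

Bansal, S., Bhattacharyya, A., Chaturvedi, A., & Scarlett, J. (2022). Universal 1-bit compressive sensing for bounded dynamic range signals. arXiv:2202.10611.

Benedetti, M., Bogdanov, A., Malatesta, E. M., Mézard, M., Perrupato, G., Rosen, A., Schwartzbach, N. I., & Zecchina, R. (2025). Are neural networks collision resistant? arXiv:2509.20262.

Benedetti, M., et al. (2026). Collision resistance of single-layer neural nets. arXiv:2606.03807.

Chung, F., Matsumoto, N., & Mazumdar, A. (2026). Lower bound on the size of splitting systems. arXiv:2611.11126.

Dietterich, T. G., & Bakiri, G. (1995). Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2.

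Goemans, M. X., & Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1115–1145.

Gupta, A., Nowak, R., & Recht, B. (2010). Sample complexity for 1-bit compressed sensing and sparse classification. In *ISIT*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Hsu, D., Kakade, S. M., Langford, J., & Zhang, T. (2009). Multi-label prediction via compressed sensing. In *NIPS*.

Jacques, L., Laska, J. N., Boufounos, P. T., & Baraniuk, R. G. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 59(4), 2082–2102.

Matsumoto, N., & Mazumdar, A. (2022). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In *FOCS*.

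Matsumoto, N., & Mazumdar, A. (2024). Robust 1-bit compressed sensing with iterative hard thresholding. In *SODA*. arXiv:2310.08019.

Mazumdar, A., & Sangwan, N. (2025). Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008.

Niles-Weed, J., & Zadik, I. (2021). It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. In *COLT*.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 626–633.

Ubaru, S., & Mazumdar, A. (2017). Multilabel classification with group testing and codes. In *ICML*, PMLR 70, 3492–3501.

Zhou, T., Tao, D., & Wu, X. (2012). Compressed labeling on distilled labelsets for multi-label learning. *Machine Learning*, 88, 69–126.
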